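\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Feller Condition for Free CIR Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free Cox-Ingersoll-Ross (CIR) equation
$\dd X=(a-bX)\dd t+\frac\sigma2\sqrt X\,\dd W+\dd W\sqrt X\frac\sigma2$
of Fink, Port and Schl\"uchtermann. For scalar constants $a,b,\sigma>0$ we prove that a global solution with strictly positive spectrum exists if and only if $4a>\sigma^2$. This halves the drift required by the Feller condition $2a\ge\sigma^2$. For operator-valued $\sigma$ we show that, contrary to the original statement, the Feller condition is not sufficient, and we give a replacement. If the data are free from $W$, and $\sigma$ commutes with $a$ and the initial value and has relative spectral width at most $\omega$, then $4a>(1+C_0\sqrt\omega)\|\sigma\|^2$ suffices. Here $C_0$ is an absolute constant, and the order $\sqrt\omega$ is optimal. Without any commutativity, $4a>\sigma^2$ suffices when the noise is ordered as in the Wishart equation, and $a>0$ suffices for the free CIR equation with fourth roots.
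\end{abstract}

\section{Introduction}

A model for an interest rate or for the variance of an asset should revert to a mean and remain positive. The standard choice (cf.\ \cite{cir,heston}) is the Cox-Ingersoll-Ross (CIR) process, given by the stochastic differential equation (SDE)
$$\dd x(t)=(a-bx(t))\dd t+\sigma\sqrt{x(t)}\,\dd B(t),\qquad x(0)>0,$$
where $a,b,\sigma>0$ and $B$ is a Brownian motion. By \cite{feller}, it avoids zero exactly under the Feller condition
\begin{equation}\label{feller}
2a\ge\sigma^2 .
\end{equation}

For several assets the variance becomes a covariance matrix and the CIR process becomes a Wishart process \cite{bru}. Drift conditions which keep such matrix diffusions positive definite are given in \cite{mps}. As the dimension grows, the eigenvalue distributions of these models approach deterministic flows (cf.\ \cite{mp}), and free probability describes the limit at the level of operators. The necessary stochastic calculus is developed in \cite{bs}. Free Wishart processes, whose driving noise is circular rather than self-adjoint, were introduced in \cite{cd}. For general free SDEs, local existence is proved in \cite{kargin}, and criteria for global existence are given in \cite{wy,jkn}. These results assume local Lipschitz conditions, which the square root violates at zero.

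Let $\A_+$ be the set of positive invertible elements of a tracial von Neumann algebra $\A$. We write $A>B$ for $A-B\in\A_+$. Fink, Port and Schl\"uchtermann \cite{fps} introduced the \emph{non-classical free CIR equation}
\begin{equation}\label{cir}
\dd X(t)=(a(t)-bX(t))\dd t+\frac{\sigma(t)}2\sqrt{X(t)}\,\dd W(t)+\dd W(t)\sqrt{X(t)}\,\frac{\sigma(t)}2
\end{equation}
and the \emph{classical free CIR equation}
\begin{equation}\label{classical}
\dd X(t)=(a(t)-bX(t))\dd t+X(t)^{1/4}\sqrt{\sigma(t)}\,\dd W(t)\sqrt{\sigma(t)}\,X(t)^{1/4},
\end{equation}
where $W$ is a free Brownian motion and $X(0)=X_0\in\A_+$. Their main theorem \cite[Theorem~1]{fps} asserts that \eqref{cir} has a global solution in $\A_+$ if $b>0$, the functions $a,\sigma$ are continuous with strictly positive values in the von Neumann algebra generated by $X_0$, and \eqref{feller} holds. A corollary asserts the same for \eqref{classical}. Recently Niu, Peng, Wei, Yin and Zeng \cite{niu} added uniqueness, a uniform norm bound, exponential stability and a numerical scheme for \eqref{cir} with scalar constants. They also work under \eqref{feller} and take existence from \cite{fps}.

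We show that \eqref{feller} has to be replaced in the free setting. For scalar constants and $b\ge0$, the exact condition for \eqref{cir} is
$$4a>\sigma^2 .$$
For operator-valued $\sigma$, no condition $a\ge\ell\sigma^2$ with a fixed number $\ell$ is sufficient (Proposition~\ref{counter}), so \cite[Theorem~1]{fps} does not hold in its stated generality. Our main theorem treats both situations. Suppose that the data are free from $W$, that $\sigma$ commutes with $a$ and $X_0$, and that $\sigma\ge(1-\omega)\|\sigma\|$. With a suitable $\omega\in[0,1]$ this covers the setting of \cite{fps}. Then
$$4a(t)>(1+C_0\sqrt\omega)\,\|\sigma(t)\|^2$$
guarantees a global solution in $\A_+$, where $C_0$ is an absolute constant. The statement becomes false if $C_0$ is replaced by a sufficiently small positive constant. We do not determine the best value of $C_0$.

The correction $\sqrt\omega$ is caused by the position of $\sigma$ outside the square root. A second theorem gives a Feller criterion for equations in which powers of $X$ are the outer factors, with adapted and non-commuting coefficients. It shows that $4a(t)>\sigma(t)^2$ suffices for
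\begin{equation}\label{wishart}
\dd X(t)=(a(t)-bX(t))\dd t+\sqrt{X(t)}\,\dd W(t)\frac{\sigma(t)}2+\frac{\sigma(t)}2\dd W(t)\sqrt{X(t)},
\end{equation}
which agrees with \eqref{cir} for scalar $\sigma$. It also shows that \eqref{classical} needs only $a(t)>0$. Finally, for scalar $\sigma$ and $4a>\sigma^2$, we solve \eqref{cir} from initial values $X_0\ge0$ which need not be invertible.

\section{Free Probability and Free It\^o Calculus}\label{basics}

We first recall the facts from \cite{bs} that we need. Throughout, $\A$ is a von Neumann algebra with a faithful normal tracial state $\varphi$ and an increasing family $(\A_t)_{t\ge0}$ of unital von Neumann subalgebras. The operator norm is $\|\cdot\|$, and $\|Z\|_2=\varphi(Z^*Z)^{1/2}$. On $\A\otimes\A$ the norm $\|\cdot\|_2$ refers to $\varphi\otimes\varphi$.

\begin{definition}
A \emph{process} is a norm-continuous map $t\mapsto Z(t)$ with $Z(t)\in\A_t$. A \emph{free Brownian motion} is a self-adjoint process $W$ with $W(0)=0$ such that, for $r<t$, the increment $W(t)-W(r)$ is free from $\A_r$ and centered semicircular with variance $t-r$.
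\end{definition}

Solutions of SDEs are always processes in this sense. In particular $X_0\in\A_0$. Let $U=\sum_iB_i\otimes C_i$ be a finite sum built from processes, and write $U\sharp\dd W=\sum_iB_i\,\dd W\,C_i$. The integral $\int_0^tU\sharp\dd W$ is a process of trace zero. It satisfies the It\^o isometry
$\|\int_0^tU\sharp\dd W\|_2^2=\int_0^t\|U\|_2^2\,\dd r$
and the free Burkholder-Gundy inequality \cite[Theorem~3.2.1]{bs}
\begin{equation}\label{BG}
\Big\|\int_0^tB\,\dd W\,C\Big\|^2\le8\int_0^t\|B\|^2\|C\|^2\,\dd r .
\end{equation}
Products are differentiated by means of the rule \cite[Theorem~4.1.2]{bs}
\begin{equation}\label{rule}
(B\,\dd W\,C)(B'\,\dd W\,C')=\varphi(CB')\,BC'\,\dd t .
\end{equation}

\begin{definition}
A \emph{positive It\^o process} is a process $X$ with values in $\A_+$ such that $\dd X=A\,\dd t+U\sharp\dd W$, where $A$ is a self-adjoint process and $U=\sum_iB_i\otimes C_i=\sum_iC_i^*\otimes B_i^*$. We write $V=\sqrt X$, and $\mu=\mu_t$ for the spectral distribution of $V(t)$.
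\end{definition}

Fix $t$. For $Z\in\A$ let $\langle Z\rangle\in L_\infty(\mu)$ be the conditional expectation of $Z$ given $V$, so that $\varphi(f(V)Z)=\int f\,\langle Z\rangle\,\dd\mu$ for bounded Borel functions $f$. For any finite sum $U=\sum_iB_i\otimes C_i$ we define a function $[U]\ge0$ by
$$[U]^2(v,w)=\sum_{i,j}\langle B_iB_j^*\rangle(v)\,\langle C_j^*C_i\rangle(w).$$
The right-hand side is indeed nonnegative, because for Borel sets $E,E'$
\begin{equation}\label{mass}
\iint_{E\times E'}[U]^2\,\dd\mu\,\dd\mu=\Big\|\sum_i1_E(V)B_i\otimes C_i1_{E'}(V)\Big\|_2^2 .
\end{equation}
All relations between such functions are meant almost everywhere. Since $[U]^2$ is a nonnegative quadratic form in $U$, we have $[U+U']\le[U]+[U']$. Moreover
$$[B\otimes C]\le\|B\|\|C\|,\qquad\Big[\sum_if(V)B_i\otimes C_ig(V)\Big]=|f(v)g(w)|\,[U],\qquad[V\otimes1+1\otimes V]=v+w .$$
For a positive It\^o process the function $[U]$ is symmetric in $v,w$, and we put
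$$\kappa(v,w)=\frac{[U]^2(v,w)}{(v+w)^2},\qquad\beta(v)=\frac1{2v}\Big(\langle A\rangle(v)-\int\kappa(v,w)\,\mu(\dd w)\Big).$$
In this notation the traced It\^o formula resembles the equations for limiting eigenvalue flows (cf.\ \cite{mp}).

\begin{lemma}[Traced It\^o formula]\label{ito}
Let $X$ be a positive It\^o process and $F,f\in C^2(]0,\infty[)$. Then $\varphi(F(X))$ and $\varphi(f(V))$ are continuously differentiable in $t$, and
\begin{align}
\frac{\dd}{\dd t}\varphi(F(X))&=\varphi(F'(X)A)+\frac12\iint\frac{F'(v^2)-F'(w^2)}{v^2-w^2}\,[U]^2\,\dd\mu\,\dd\mu,\label{itoX}\\
\frac{\dd}{\dd t}\varphi(f(V))&=\int f'\beta\,\dd\mu+\frac12\iint\frac{f'(v)-f'(w)}{v-w}\,\kappa\,\dd\mu\,\dd\mu .\label{itoV}
\end{align}
For $F\in C^2(\R)$ the right-hand side of \eqref{itoX} is a norm-continuous function of $(X,A,B_i,C_i)$ on the whole set $X\ge0$.
\end{lemma}

\begin{proof}
By \eqref{rule}, $\dd X\,Z\,\dd X=\sum_{i,j}\varphi(C_iZC_j^*)B_iB_j^*\,\dd t$. Hence the second order term of $\frac{\dd}{\dd t}\varphi(X^n)$ is
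$\sum_{l+j=n-2}(l+1)\iint v^{2l}w^{2j}[U]^2\,\dd\mu\,\dd\mu$.
By symmetry we may replace $l+1$ by $n/2$. This gives \eqref{itoX} for polynomials, where the right-hand side is a polynomial in traces of words and thus continuous. The assertions for general $F$ follow by $C^2$-approximation on compact intervals. For \eqref{itoV}, take $F(v^2)=f(v)$ and use the symmetry of $\kappa$ together with
\[
\frac{v+w}{v-w}\Big(\frac{f'(v)}{2v}-\frac{f'(w)}{2w}\Big)=\frac{f'(v)-f'(w)}{v-w}-\frac{f'(v)}{2v}-\frac{f'(w)}{2w}.\qedhere
\]
\end{proof}

\section{Free CIR equations and the Feller condition}\label{main}

Our main theorem concerns the non-classical equation.

\begin{theorem}\label{T1}
Let $X_0\in\A_+\cap\A_0$ and $b\in\R$.
\begin{enumerate}
\item Let $a,\sigma:[0,\infty[\,\to\A_+\cap\A_0$ be continuous, and let every $\sigma(t)$ commute with $X_0$ and with every $a(r)$. Let $\omega\in[0,1]$ and $C_0=216000$. If for all $t\ge0$
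\begin{equation}\label{cond}
\sigma(t)\ge(1-\omega)\|\sigma(t)\|\qquad\text{and}\qquad4a(t)>\min\{1+C_0\sqrt\omega,\,64\}\,\|\sigma(t)\|^2,
\end{equation}
then \eqref{cir} has a unique global solution $X\in C([0,\infty[,\A_+)$. For scalar $\sigma(t)$ the condition is $4a(t)>\sigma(t)^2$.
\item If $b\ge0$ and $a,\sigma>0$ are scalar constants with $4a\le\sigma^2$, then \eqref{cir} has no global solution in $\A_+$.
\item There are absolute constants $c_0,\omega_0>0$ with the following property. Let $b\ge0$, let $p\in\A_0$ be a projection of trace $\frac12$, and let $\sigma=p+(1-\omega)(1-p)$ with $0<\omega\le\omega_0$. If $a$ is a scalar constant with $0<4a\le1+c_0\sqrt\omega$, then \eqref{cir} has no global solution in $\A_+$.
\end{enumerate}
\end{theorem}

No attempt is made to optimize the numbers in \eqref{cond}. The second theorem contains \eqref{classical} and \eqref{wishart} and involves no commutativity.

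\begin{theorem}\label{T2}
Let $a=a^*$, $b$, $S$ and $P_i,Q_i$ $(1\le i\le m)$ be processes on $[0,\infty[$. Put $\Gamma=\sum_{i,j}\varphi(P_i^*P_j)\,Q_i^*Q_j$ and consider the free SDE
\begin{equation}\label{general}
\dd X=\Big(a-\frac{bX+Xb^*}2\Big)\dd t+\sum_{i=1}^m\big(\sqrt XP_i\,\dd W\,Q_i+Q_i^*\,\dd W\,P_i^*\sqrt X\big)+X^{1/4}S\,\dd W\,S^*X^{1/4}.
\end{equation}
\begin{enumerate}
\item If $a(t)>\Gamma(t)$ for all $t$, then every $X_0\in\A_+\cap\A_0$ yields a unique global solution $X\in C([0,\infty[,\A_+)$. If in addition $a\ge\Gamma+2c$ with a number $c>0$, and $X_0^{-1},b,S,P_i,Q_i$ have norm at most $K_1$ at all times, then $X(t)\ge\gamma(c,K_1,m)>0$ for all $t$.
\item Conversely, suppose that $\A_0$ has no minimal projections and that every $X_0\in\A_+\cap\A_0$ yields a global solution in $\A_+$. Then $a(0)\ge\Gamma(0)$.
\end{enumerate}
\end{theorem}

We begin with the counterexample. For the existence results we pass, as in \cite{fps}, to the square root $V$, and we then estimate its spectral distribution directly. Lemma~\ref{moments} turns a bound on the trace of one resolvent into a bound on its norm. The trace is controlled by maximum principles: on the real axis in Proposition~\ref{real}, which gives Theorem~\ref{T2}, and in the complex plane in Proposition~\ref{complex}. The latter is stable under the perturbation caused by a non-scalar $\sigma$ and gives the first part of Theorem~\ref{T1}. The other two parts follow from the evolution of $\varphi(V)$ and $\varphi(\log X)$.

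\begin{proposition}\label{counter}
Let $p\in\A_0$ be a projection of trace $\frac12$, let $q=1-p$, and let $\ell>0$. Put
$$b=1,\qquad\sigma=2(p+\varepsilon q),\qquad a=X_0=\ell\sigma^2 .$$
If $\varepsilon>0$ is small enough, then \eqref{cir} has no solution with $X(t)\ge0$ on $[0,1]$. For $\ell=\frac12$, where \eqref{feller} holds, one can take $\varepsilon=\frac1{10}$.
\end{proposition}

\begin{proof}
Such a solution would satisfy
$$X(t)=a+\int_0^te^{r-t}\big((p+\varepsilon q)V\,\dd W+\dd W\,V(p+\varepsilon q)\big).$$
Thus $\varphi(pX(t))=2\ell$ and $\varphi(qX(t))=2\ell\varepsilon^2$. By \eqref{BG}, $x=\max_{t\le1}\|X(t)\|$ satisfies $x\le4\ell+4\sqrt x$, so $x\le(2+2\sqrt{1+\ell})^2$. The tensors $pV\otimes q$ and $p\otimes Vq$ have inner product $\varphi(pV)\varphi(qV)\ge0$. The It\^o isometry therefore gives
$$\|pX(1)q\|_2^2=\int_0^1e^{2(r-1)}\|pV\otimes q+\varepsilon p\otimes Vq\|_2^2\,\dd r\ge\frac{\ell(1-e^{-2})}2 .$$
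On the other hand $\|pX(1)q\|_2^2\le\varphi(qX(1)^2)\le2\ell\varepsilon^2x$. Hence $1-e^{-2}\le4\varepsilon^2x$, which is false for small $\varepsilon$. For $\ell=\frac12$ and $\varepsilon=\frac1{10}$ we have $x<20$ and $4\varepsilon^2x<0.8<1-e^{-2}$.
\end{proof}

Global existence reduces to a lower bound on the spectrum by a standard argument.

\begin{lemma}\label{local}
For $X_0\in\A_+\cap\A_0$, each of the equations \eqref{cir} and \eqref{general} has a unique maximal solution in $\A_+$, defined on an interval $[0,T[$. If $T<\infty$, then $\sup_{t<T}\|X(t)^{-1}\|=\infty$. On bounded time intervals, $\|X(t)\|$ and $\|X(t)-X(r)\|/|t-r|^{1/2}$ are bounded in terms of $\|X_0\|$ and the coefficients.
\end{lemma}

\begin{proof}
The maps $X\mapsto X^{1/2}$ and $X\mapsto X^{1/4}$ are Lipschitz in norm on $\{X\ge\varepsilon\}$. If $X_0\ge2\varepsilon$, then by \eqref{BG} the Picard map is a contraction on the self-adjoint processes within distance $\varepsilon$ of $X_0$, as in \cite[Theorem~3.1]{kargin}. This holds on a time interval whose length depends only on $\varepsilon$, $\|X_0\|$ and bounds for the coefficients. The drift and the noise grow at most linearly in $\|X\|$, so \eqref{BG} and Gronwall's lemma give the last assertion. If $T<\infty$ and $\|X^{-1}\|$ were bounded, we could therefore restart close to $T$ and pass $T$.
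\end{proof}

The next lemma obtains a norm bound from a recursion for moments. This device also underlies the proof of \eqref{BG} in \cite{bs}.

\begin{lemma}\label{moments}
Let $X$ be a positive It\^o process on an interval starting at $0$, let $z\ge0$, and let $c,K,L,M>0$. Suppose that at all times
$$\kappa\le K,\qquad\beta(v)\ge\frac cv-Lv,\qquad\varphi\big((V+z)^{-1}\big)\le M .$$
Then at all times
$$\|(V+z)^{-1}\|\le R:=\max\big\{5\|V(0)^{-1}\|,\ 60KM/c,\ \sqrt{32L/c}\,\big\}.$$
\end{lemma}

\begin{proof}
Let $m_n=\varphi((V+z)^{-n})$. By \eqref{itoV} and $v\le v+z$,
\begin{equation}\label{rec}
\frac{m_n'}n\le-c\,m_{n+2}+Lm_n+\frac K2\sum_{j=1}^{n+1}m_jm_{n+2-j}.
\end{equation}
We show by induction that $m_n\le MR^{n-1}/n^2$ at all times. This is assumed for $n=1$. For $n\ge2$ the inequality is strict at time $0$, because $n^2<5^{n-1}$. Suppose that there is a first time of equality. At this time $m_n'\ge0$ and $m_n/m_{n-1}\ge R/4$. The ratios $m_{j+1}/m_j$ increase with $j$ by the Cauchy-Schwarz inequality, so
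$$m_{n+1}\le\frac4Rm_{n+2},\qquad m_n\le\frac{16}{R^2}m_{n+2}.$$
Since $\sum_{j=2}^nj^{-2}(n+2-j)^{-2}\le4(n+2)^{-2}\sum_{j\ge2}j^{-2}\le3n^{-2}$, the sum in \eqref{rec} is at most
$2Mm_{n+1}+3MRm_n\le56Mm_{n+2}/R$. Consequently
$$\frac{m_n'}n\le\Big(-c+\frac{16L}{R^2}+\frac{28KM}R\Big)m_{n+2}<0,$$
a contradiction. As $\varphi$ is faithful, $\|(V+z)^{-1}\|=\lim_nm_n^{1/n}\le R$.
\end{proof}

\begin{proposition}\label{real}
Let $c,K>0$, and let $X$ be a positive It\^o process on $[0,T[$, $T\le\infty$, with $\|X(0)^{-1}\|\le K$. Suppose that at each time there is a measurable function $k(v,w)$ with values in $[0,K]$ such that
\begin{equation}\label{hyp}
[U]^2(v,w)\le w^2k(v,w)+Kv^2,\qquad\langle A\rangle(v)\ge\int k(v,w)\,\mu(\dd w)+c-Kv^2 .
\end{equation}
Then $X(t)\ge\gamma$ on $[0,T[$, where $\gamma>0$ depends only on $c$ and $K$.
\end{proposition}

\begin{proof}
For $z\ge0$ let $g(t,z)=\varphi((X(t)+z)^{-1})$ and $u=zg\in[0,1]$. Note that $\partial_zu=\int v^2(v^2+z)^{-2}\dd\mu>0$. By \eqref{itoX}, the symmetry of $[U]$, and \eqref{hyp},
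\begin{align*}
\partial_tg&=\int\frac1{(v^2+z)^2}\Big(-\langle A\rangle(v)+\int\frac{[U]^2(v,w)}{w^2+z}\,\mu(\dd w)\Big)\mu(\dd v)\\
&\le\int\frac{-c+Kv^2(1+g)}{(v^2+z)^2}\,\mu(\dd v)=c\,\partial_zg+K(1+g)\,\partial_zu .
\end{align*}
Put $\alpha=3K/c$, $H=ge^{\alpha u}$ and $M^2=(K+2)e^\alpha$. Then $H<M^2$ if $t=0$ or $z\ge1$. Suppose that $H$ reaches $M^2$ for the first time at a point $(t,z)$. There $g\ge1$, $\partial_tH\ge0$ and $\partial_zH\le0$, also when $z=0$. The last inequality says $\partial_zg\le-\alpha g\,\partial_zu$. It follows that $\partial_tg\le(2K-c\alpha)g\,\partial_zu<0$. This contradicts $\partial_tH=e^{\alpha u}(1+\alpha u)\partial_tg\ge0$. Hence $H<M^2$ throughout, and
$$\varphi(V^{-1})\le g(t,0)^{1/2}\le M .$$

From \eqref{hyp} we get $\kappa\le K$ and $\kappa\le k+Kv/w$. Therefore
$$\beta(v)\ge\frac{c-KMv-Kv^2}{2v}\ge\frac c{4v}-\Big(\frac K2+\frac{K^2M^2}{4c}\Big)v .$$
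Lemma~\ref{moments} with $z=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
1. On a bounded time interval, constants $c,K_1$ as in the statement exist by continuity. By Lemma~\ref{local} it is thus enough to bound the maximal solution from below in terms of $c,K_1,m$. Let $\Xi=\sum_iQ_i^*\otimes P_i^*$ and $K_0=(m+1)K_1^2$. The rules of Section~\ref{basics} give
$$[\Xi]\le K_0,\qquad\int[\Xi]^2(v,w)\,\mu(\dd w)=\langle\Gamma\rangle(v),\qquad[U]\le w[\Xi]+K_0v+K_0\sqrt{vw}.$$
By Young's inequality, $[U]^2\le w^2([\Xi]^2+c)+Kv^2$ for some $K=K(c,K_0)$. Also $\langle A\rangle(v)\ge\langle\Gamma\rangle(v)+2c-K_1v^2$. After enlarging $K$, Proposition~\ref{real} applies with $k=[\Xi]^2+c$.

2. Suppose that $a(0)-\Gamma(0)$ has a negative spectral value. Then there are $\varepsilon>0$ and nonzero projections $e\in\A_0$ of arbitrarily small trace with $\varphi(e(a(0)-\Gamma(0)))\le-\varepsilon\varphi(e)$. Choose $F\in C^2(\R)$, nonnegative on $[0,\infty[$, with $F(x)=x$ for $x\le\frac13$ and $F(x)=0$ for $x\ge\frac23$. Evaluate the right-hand side of \eqref{itoX} for equation \eqref{general} at $t=0$ and $X=1-e$. By \eqref{mass} the value is
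$$\varphi(ea(0))-\Big\|\sum_ieQ_i^*\otimes P_i^*(1-e)\Big\|_2^2\le\varphi\big(e(a(0)-\Gamma(0))\big)+\Big(\sum_i\|P_i\|\|Q_i\|\Big)^2\varphi(e)^2 .$$
Fix $e$ so that this value is negative, say $-2\delta$. Let $X_n$ be the solution starting from $1-e+e/n$. By the continuity statements in Lemmas~\ref{ito} and~\ref{local}, there is $t_0>0$ such that $\frac{\dd}{\dd t}\varphi(F(X_n))\le-\delta$ on $[0,t_0]$ for all large $n$. Then $0\le\varphi(F(X_n(t_0)))\le1/n-\delta t_0$, which is impossible for large $n$.
\end{proof}

The bound $\gamma$ in Proposition~\ref{real} is exponentially small in $1/c$. To reach the order $\sqrt\omega$ we need a bound of order $c^4$ when $\kappa$ is close to $1$. The argument below is inspired by the comparison principle for distribution functions of the Dyson flow (cf.\ \cite{bdll}). Since $\kappa$ is only measurable, we work with the harmonic extension of the distribution function, on a parabola around the spectrum.

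\begin{proposition}\label{complex}
Let $0<c\le21$ and $h=c/6000$. Let $X$ be a positive It\^o process on $[0,T[$ with $X(0)\ge1$. Suppose that at all times
\begin{equation}\label{near}
A\ge1+3c-X,\qquad\big|\sqrt{\kappa(v,w)}-1\big|\le\frac{h^2}3\Big(1+\frac1{v+w}\Big).
\end{equation}
Then $X(t)\ge h^4$ on $[0,T[$.
\end{proposition}

\begin{proof}
1. For $\zeta=\xi+i\eta$ with $\xi\ge0$ and $\eta>0$, define with the principal logarithm
$$\theta_t(\xi,\eta)=-\Im\int\log(v-\zeta^2)\,\mu_t(\dd v)\in[0,\pi[\,.$$
This function is harmonic in $(\xi,\eta)$ and vanishes for $\xi=0$. We have
$$\partial_\xi\theta=\int\Big(\frac\eta{(\xi-\sqrt v)^2+\eta^2}+\frac\eta{(\xi+\sqrt v)^2+\eta^2}\Big)\mu(\dd v),$$
and hence
\begin{equation}\label{harnack}
\theta\le2\xi/\eta,\qquad|\partial_\xi^2\theta|\le\partial_\xi\theta/\eta .
\end{equation}
We claim that at all times
\begin{equation}\label{boot}
V(t)>h^2\qquad\text{and}\qquad\theta_t(\xi,h)<8(\xi+h)\quad\text{for }0\le\xi\le1 .
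\end{equation}
This holds at $t=0$. Indeed, the second inequality is trivial if $\xi+h\ge\frac12$, and otherwise $V(0)\ge1$ gives $\theta_0\le\arcsin|\zeta|^2\le\xi+h$. Suppose that \eqref{boot} fails for the first time at $t_*$. On $[0,t_*]$ both inequalities then hold in the non-strict form.

2. Let $t\le t_*$. On the rectangle $[0,1]\times[h,h+1]$ we have
\begin{equation}\label{barrier}
\theta_t(\xi,\eta)\le8(\xi+h)-4\xi(\eta-h).
\end{equation}
Both sides are harmonic, so it suffices to check the boundary. The bottom edge is covered by \eqref{boot}, the left edge by $\theta=0$, the right edge by $\theta<4$, and the top edge by \eqref{harnack}. We evaluate \eqref{barrier} at $\xi=\eta=\varrho$ and use $\arctan(2y)\ge y/(1+y)$ for $y\ge0$. This gives
\begin{equation}\label{stieltjes}
\int\frac{\mu_t(\dd v)}{v+\varrho^2}\le\frac{16}\varrho\qquad\text{for }h\le\varrho\le1 .
\end{equation}
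Since $v,w\ge h^2$, \eqref{near} implies $|\sqrt\kappa-1|\le\frac15$, and therefore
\begin{equation}\label{kappa}
\kappa\le2,\qquad|\kappa-1|\le h^2\Big(1+\frac1{v+w}\Big).
\end{equation}
By \eqref{stieltjes} with $\varrho=h$ we get $\int\kappa(v,w)\mu(\dd w)\le1+h^2+16h\le1+c$, so
\begin{equation}\label{beta}
\beta(v)\ge\frac cv-\frac v2 .
\end{equation}
Now apply Lemma~\ref{moments} on $[0,t_*]$ with $z=h^2$, $K=2$, $L=\frac12$ and $M=16/h$. Here $R\le\max\{5,\,1920/(hc),\,4/\sqrt c\}\le1/(3h^2)$. Thus $V(t_*)\ge2h^2$, and it is the second inequality of \eqref{boot} which fails.

3. From now on $t=t_*$, and $\xi$ is a point with $\theta(\xi,h)=8(\xi+h)$. Put $\zeta=\xi+ih$, $z=\zeta^2$ and $\varrho=|\zeta|$. Since $\theta(0,h)=0$ and $\theta<4$, we have $\xi>0$ and $\varrho\le\xi+h<\frac12$. By the choice of $t_*$ and by \eqref{barrier}, at this point
$$\partial_t\theta\ge0,\qquad\partial_\xi\theta=8,\qquad N:=-\partial_\eta\theta\ge4\xi .$$
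By \eqref{harnack}, $\partial_\xi\theta(\xi',h)\le8e^{(\xi-\xi')/h}$ for $0\le\xi'\le\xi$. Integration gives $\xi+h\le h(e^{\xi/h}-1)$. This forces $\xi\ge h$, so $\varrho\le\sqrt2\,\xi$.

Let
$$G=\int\frac{\mu(\dd v)}{v-z},\qquad J_j=\int v^j\,\Im\frac1{v-z}\,\mu(\dd v)=2\xi h\int\frac{v^j\,\mu(\dd v)}{|v-z|^2}>0 .$$
The Cauchy-Riemann equations give $2\zeta G=\partial_\eta\theta+i\partial_\xi\theta=-N+8i$. Hence
$$J_0=\Im G=\frac{8\xi+Nh}{2\varrho^2},\qquad J_1=\Im(zG)=\frac{8\xi-Nh}2,\qquad\Re G=\frac{8h-N\xi}{2\varrho^2}.$$
Using $N\xi\ge2\varrho^2$ and $J_0^2\le J_1J_{-1}$, we obtain
\begin{equation}\label{J}
J_1\le\varrho^2J_0,\qquad J_0\le\varrho^2J_{-1},\qquad\Re G\le\frac{4h}{\varrho^2}-1 .
\end{equation}

4. Apply \eqref{itoV} to $f(v)=-\Im\log(v-z)$. Then $f'(v)=-\Im(v-z)^{-1}<0$, and the divided difference of $f'$ is $\Im\big((v-z)^{-1}(w-z)^{-1}\big)$. By \eqref{beta}, \eqref{kappa} and $v+w\ge2\sqrt{vw}$,
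$$\partial_t\theta\le-cJ_{-1}+\frac{J_1}2+J_0\Re G+\frac{h^2}2I_0^2+\frac{h^2}4I_1^2,$$
where $I_0=\int|v-z|^{-1}\dd\mu$ and $I_1=\int v^{-1/2}|v-z|^{-1}\dd\mu$. The Cauchy-Schwarz inequality, \eqref{stieltjes} and \eqref{J} give
$$I_0^2\le\frac{J_0}{2\xi h}\le\frac{J_{-1}}h,\qquad I_1^2\le\int\frac{\mu(\dd v)}{v+\varrho^2}\cdot\frac{J_0+\varrho^2J_{-1}}{2\xi h}\le\frac{16\varrho}{\xi h}J_{-1}\le\frac{23J_{-1}}h .$$
By \eqref{J} we also have $J_1/2+J_0\Re G\le4hJ_{-1}$. Altogether $\partial_t\theta\le(11h-c)J_{-1}<0$. This contradiction proves \eqref{boot}.
\end{proof}

To apply this to \eqref{cir}, we normalize the equation. Let
\begin{equation}\label{lambda}
\lambda(t)=\frac{e^{-bt}}{64\|X_0^{-1}\|}+\frac14\int_0^te^{b(r-t)}\|\sigma(r)\|^2\dd r,\qquad\tau(t)=\log\frac{e^{bt}\lambda(t)}{\lambda(0)} .
\end{equation}
Then $\lambda'=\|\sigma\|^2/4-b\lambda$ and $\tau'=\|\sigma\|^2/(4\lambda)$. In the time variable $\tau$, the process $\int_0^t\sqrt{\tau'}\,\dd W$ is a free Brownian motion for the time-changed filtration. We use $\tau$ as time and replace $X,a,\sigma$ by $X/\lambda$, $4a/\|\sigma\|^2$, $\sigma/\|\sigma\|$. Keeping the old letters, \eqref{cir} becomes
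\begin{equation}\label{normal}
\dd X=(a-X)\dd t+\sigma V\dd W+\dd W\,V\sigma,\qquad1-\omega\le\sigma\le1,\quad X_0\ge64 .
\end{equation}
If $\sigma$ is constant and $b\ge0$, then $\tau(t)\to\infty$, so global solutions remain global. The integrated form of \eqref{normal} is
\begin{equation}\label{mild}
X(t)=\overline X(t)+\int_0^te^{r-t}(\sigma V\dd W+\dd W\,V\sigma),\qquad\overline X(t)=e^{-t}X_0+\int_0^te^{r-t}a(r)\dd r .
\end{equation}
The solution need not commute with $\sigma$, but $\overline X$ does. The next lemma is the only place where this is used.

\begin{lemma}\label{sandwich}
Let $X$ solve \eqref{normal} in $\A_+$, where $a,\sigma$ take values in $\A_+\cap\A_0$ and every $\sigma(t)$ commutes with $X_0$ and every $a(r)$. Then
$$\big|\sqrt{\kappa(v,w)}-1\big|\le48\,\omega\Big(1+\frac1{v+w}\Big).$$
If $a\ge64$ at all times, then moreover $X(t)\ge32e^{-t}$.
\end{lemma}

\begin{proof}
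Let $z\ge0$ and $\nu>0$ be numbers such that $N(t):=\overline X(t)+z\ge\nu$ at all times. Put
$$\vartheta(t)=\max_{r\le t}\big\|N(r)^{-1/2}(X(r)-\overline X(r))N(r)^{-1/2}\big\| .$$
For $r\le t$ we have $X(r)\le(1+\vartheta(t))N(r)\le(1+\vartheta(t))e^{t-r}N(t)$. Since $\sigma(r)$ commutes with $N(t)$, it follows that
$\|N(t)^{-1/2}\sigma(r)V(r)\|^2\le(1+\vartheta(t))e^{t-r}$.
The factor $N(t)^{-1/2}$ lies in $\A_0$ and can be moved inside the stochastic integral in \eqref{mild}. Now \eqref{BG} yields
$$\vartheta(t)^2\le\frac{32}\nu(1-e^{-t})(1+\vartheta(t)).$$

If $a\ge64$, take $z=0$ and $\nu=64$. Then $\vartheta\le1$, hence $\vartheta(t)^2\le1-e^{-t}$, and $X(t)\ge64(1-\vartheta(t))\ge32e^{-t}$.

In general take $z=\nu=192$. Then $\vartheta\le\frac12$, that is, $\frac12N\le X+192\le\frac32N$. For $D=1-\sigma$ we obtain
$$DXD\le\tfrac32DND\le\tfrac32\omega^2N\le3\omega^2(X+192).$$
Thus $[DV\otimes1]\le\omega(2v+24)$ and $[1\otimes VD]\le\omega(2w+24)$. Since
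$U=V\otimes1+1\otimes V-DV\otimes1-1\otimes VD$,
the triangle inequality gives $|[U]-(v+w)|\le\omega(2(v+w)+48)$. It remains to divide by $v+w$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{T1}]
1. Suppose that the maximal solution has a finite lifetime $T$. By \eqref{cond} and continuity there is $\delta\in\,]0,63]$ with $4a\ge(1+\delta)\|\sigma\|^2$ on $[0,T]$, such that $\delta=63$ or $\delta\ge C_0\sqrt\omega$. Pass to \eqref{normal}, where $a\ge1+\delta$ on the bounded interval $[0,\tau(T)]$.

If $\delta=63$, then Lemma~\ref{sandwich} bounds $X$ away from zero. If $\delta\ge C_0\sqrt\omega$, put $c=\delta/3$ and $h=c/6000$. Then $h\ge12\sqrt\omega$, so $48\omega\le h^2/3$. Lemma~\ref{sandwich} now gives \eqref{near}, and Proposition~\ref{complex} gives $X\ge h^4$. Both cases contradict Lemma~\ref{local}, which also provides uniqueness.

2. Let $X$ be a global solution of \eqref{normal} in $\A_+$ with a scalar constant $a\in\,]0,2]$ and a constant $\sigma$. Put
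$$s=1-\omega,\qquad\Delta=a-s^2,\qquad m_n=\varphi(V^{-n}).$$
By \eqref{mild}, $\varphi(X(t))\to a$. As in \cite[Proposition~3]{niu}, \eqref{mild} and \eqref{BG} show that $\|X\|$ is bounded. They also show that $x=\limsup_{t\to\infty}\|X(t)\|$ satisfies $x\le a+4\sqrt x$, so $x<25$. Since $\varphi(V)\ge\varphi(X)/\|V\|$, we get $\liminf_{t\to\infty}\varphi(V(t))\ge a/5$.

For $U=\sigma V\otimes1+1\otimes V\sigma$ we have
\begin{equation}\label{kernel}
[U]^2(v,w)=\langle\sigma X\sigma\rangle(v)+\langle\sigma X\sigma\rangle(w)+2vw\,\langle\sigma\rangle(v)\langle\sigma\rangle(w).
\end{equation}
The Schwarz inequality for conditional expectations gives $\langle\sigma X\sigma\rangle\ge|\langle\sigma V\rangle|^2\ge s^2v^2$. Hence $\kappa\ge s^2$, and \eqref{itoV} with $f(v)=v$ yields $2\frac{\dd}{\dd t}\varphi(V)\le\Delta m_1-\varphi(V)$. Averaging over time, we find
\begin{equation}\label{average}
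\Delta>0,\qquad\liminf_{T\to\infty}\frac1T\int_0^Tm_1\,\dd t\ge\frac a{5\Delta}.
\end{equation}
For $\omega=0$ this excludes $a\le1$, which is $4a\le\sigma^2$ in the original variables. The second assertion follows.

3. We continue with $\sigma=p+sq$, where $q=1-p$ and $0<\omega\le\frac1{10}$. By \eqref{average}, $a>s^2\ge0.81$. The process $Y=pXp+qXq\in\A_+$ solves \eqref{general} with $b=1$, $S=0$ and
$$P_e=Y^{-1/2}eV,\qquad Q_e=\sigma e\qquad(e\in\{p,q\}).$$
Here $P_eP_e^*=e$ and $P_p^*P_q=0$, so $\Gamma=\sigma^2/2\le\frac12$. By Theorem~\ref{T2}, $Y(t)\ge\gamma$ for all $t$, with an absolute constant $\gamma>0$. A comparison of the four blocks shows
$\sigma X\sigma=\frac12(\sigma^2X+X\sigma^2)-\frac{\omega^2}2(X-Y)$.
Therefore
$$\varphi(X^{-1}\sigma X\sigma)=s+\frac{\omega^2}2\varphi(X^{-1}Y)\ge s^2+\frac{\gamma\omega^2}2m_2 .$$

Let $\Lambda=\varphi(\log X)$, the analogue of the log-determinant used for matrix diffusions (cf.\ \cite{mps}). By \eqref{itoX} and \eqref{kernel},
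\begin{align*}
\Lambda'&=m_2\big(a-\varphi(X^{-1}\sigma X\sigma)\big)-\varphi(\sigma V^{-1})^2-1\\
&\le m_2\Big(\Delta-\frac{\gamma\omega^2}2m_2\Big)-s^2m_1^2\le E-s^2m_1^2,\qquad E:=\frac{\Delta^2}{2\gamma\omega^2}.
\end{align*}
Jensen's inequality gives $m_1^2\ge e^{-\Lambda}$, so $(e^\Lambda)'\le Ee^\Lambda-s^2$. If $e^\Lambda<s^2/E$ at some time, then $e^\Lambda$ would reach zero in finite time. Hence $\Lambda$ is bounded below, and
$\limsup_{T\to\infty}\frac1T\int_0^Ts^2m_1^2\,\dd t\le E$.
Together with \eqref{average} and the Cauchy-Schwarz inequality this gives
$$\frac{s^2a^2}{25\Delta^2}\le\frac{\Delta^2}{2\gamma\omega^2}.$$
Thus $\Delta\ge c_1\sqrt\omega$ with an absolute constant $c_1\in\,]0,1]$, and $a-1\ge c_1\sqrt\omega-2\omega$. For $c_0=c_1/2$ and $\omega\le\omega_0=c_1^2/25$ we conclude that $a>1+c_0\sqrt\omega$. In the original variables this is the third assertion.
\end{proof}

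\begin{remark}\label{gap}
The first part of the proof is quantitative. In the setting of Theorem~\ref{T1}\,(1.), let $\delta>0$ satisfy $C_0\sqrt\omega\le\delta\le63$, and let $4a\ge(1+\delta)\|\sigma\|^2$ on $[0,T]$. Then, with $\lambda$ from \eqref{lambda},
$$X(t)\ge(\delta/18000)^4\,\lambda(t)\qquad\text{for }t\le T .$$
For constant coefficients and $b>0$ this is a spectral gap which is uniform in time.
\end{remark}

We close with two corollaries. The first removes the Feller condition and the commutativity from \cite[Corollary~4]{fps}. It also shows that reordering the noise repairs \cite[Theorem~1]{fps}, with the better constant.

\begin{corollary}
Let $X_0\in\A_+\cap\A_0$ and $b\in\R$, and let $a,\sigma$ be processes with values in $\A_+$. Then \eqref{classical} has a unique global solution in $\A_+$. The same holds for \eqref{wishart} if $4a(t)>\sigma(t)^2$ for all $t$.
\end{corollary}

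\begin{proof}
Apply Theorem~\ref{T2} with $m=1$. For \eqref{classical} take $S=\sqrt\sigma$ and $P_1=Q_1=0$, so that $\Gamma=0$. For \eqref{wishart} take $S=0$, $P_1=1$ and $Q_1=\sigma/2$, so that $\Gamma=\sigma^2/4$.
\end{proof}

The second corollary allows singular initial values, including $X_0=0$. For scalar constants, invertible initial values and under \eqref{feller}, exponential stability in $\|\cdot\|_2$ is proved in \cite{niu}. The monotonicity used below for operator-valued $a$ is a form of the Wigner-Yanase concavity \cite{wyan}, which we verify directly.

\begin{corollary}
Let $b\in\R$, and let $\sigma:[0,\infty[\,\to\,]0,\infty[$ and $a:[0,\infty[\,\to\A_+\cap\A_0$ be continuous with $4a(t)>\sigma(t)^2$ for all $t$. For every $X_0\ge0$ in $\A_0$, equation \eqref{cir} has exactly one solution $X\in C([0,\infty[,\A)$ with $X(t)\in\A_+$ for all $t>0$. Solutions $X,\widetilde X$ with different initial values satisfy
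\begin{equation}\label{contract}
\big\|X(t)^{1/2}-\widetilde X(t)^{1/2}\big\|_2\le e^{-bt/2}\big\|X(0)^{1/2}-\widetilde X(0)^{1/2}\big\|_2 .
\end{equation}
\end{corollary}

\begin{proof}
Let $\alpha=a-\sigma^2/4$. For $V\in\A_+$ the equation $VZ+ZV=\alpha$ has the unique solution $Z(V)=\int_0^\infty e^{-rV}\alpha\,e^{-rV}\dd r\ge0$, which depends smoothly on $V$. By \eqref{rule}, the square of a local solution of
\begin{equation}\label{root}
\dd V=\Big(Z(V)-\frac b2V\Big)\dd t+\frac\sigma2\,\dd W
\end{equation}
solves \eqref{cir}. By local uniqueness, the square root of any solution of \eqref{cir} in $\A_+$ therefore solves \eqref{root}.

Write a self-adjoint element $D$ as $D=VH+HV$ with $H=H^*$. The derivative $\dot Z$ of $Z$ in the direction $D$ satisfies $V\dot Z+\dot ZV=-(DZ+ZD)$. Hence
$$\varphi(D\dot Z)=-\varphi\big(H(DZ+ZD)\big)=-\varphi(H\alpha H)-2\varphi(HVHZ)\le0 .$$
Integration along a segment in $\A_+$ gives $\varphi\big((V-\widetilde V)(Z(V)-Z(\widetilde V))\big)\le0$. The noise cancels in the difference of two solutions of \eqref{root}, so $e^{bt}\|V(t)-\widetilde V(t)\|_2^2$ is non-increasing on $]0,\infty[$. By continuity at $0$ this proves \eqref{contract} and uniqueness.

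For existence, let $X_n$ be the solution from Theorem~\ref{T1} with initial value $X_0+1/n$. On $[0,T]$ the $X_n$ are uniformly bounded and uniformly H\"older continuous in norm by Lemma~\ref{local}. By Remark~\ref{gap}, $X_n(t)\ge\gamma_Tt$ with $\gamma_T>0$ independent of $n$. By \eqref{contract}, the roots $\sqrt{X_n}$ form a Cauchy sequence for $\|\cdot\|_2$, uniformly on $[0,T]$. Closed norm balls of $\A_t$ are complete for $\|\cdot\|_2$. So the roots converge to some $V(t)\ge0$ in $\A_t$, and $X=V^2$ inherits the three bounds. The It\^o isometry allows us to pass to the limit in \eqref{cir}.
\end{proof}

\end{document}
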